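# Interval Influence Diagrams That Degrade Under Every Order of Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The node removal and arc reversal operations of Fertig and Breese are optimal one step at a time. We show that every sequence of these steps can nevertheless be far from optimal. We construct diagrams with $n$ binary nodes, at most three parents per node, and input intervals of logarithmic width at most $\varepsilon$, in which the exact posterior interval has width at most $n\varepsilon$. Every sequence of reversals and removals that answers the query returns width at least $2^{\Omega((n/\log^2 n)^{1/5})}\varepsilon$. This remains true if arbitrary sets of distributions, specified separately for each parent configuration, are stored in place of lower bounds. With the tightest such sets, and with no limit on the numbers of states and parents, the worst-case amplification under the best sequence is $2^{\Theta(n)}$. With lower bounds alone, exponential amplification is unavoidable in a three-state naive Bayes model. All results concern transformations of the whole diagram, without instantiation of evidence or pruning of arcs.

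## 1 Introduction

A sensitivity analysis is useful only if the intervals it reports reflect the imprecision of the model rather than that of the calculation. In an influence diagram the calculation is a sequence of transformations, and each may add imprecision of its own. A reasoner who obtains wide intervals has two natural remedies: to perform the transformations in another order, or to store richer constraints at the nodes.

Fertig and Breese [5] defined removal and reversal for lower bounds on probabilities. They proved each step optimal within that class of constraints, and left the accumulated degradation as a question for future work. Later authors extended the method to decisions and to two-sided intervals, and assessed its accuracy by experiment [2,3]. Chrisman [4] showed that conditioning lower probabilities incrementally loses information. The general danger of repeated enclosure is known in interval analysis as the wrapping effect [9,10]. Exact inference is NP-hard [8], but this does not tell us how wide an outer approximation must be. We know of no earlier superpolynomial lower bound on the loss that holds for every order of transformations. Order could matter a great deal: in Gaussian elimination, complete pivoting reduces the worst-case growth from exponential to quasi-polynomial [13].

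In this paper we show that both remedies can fail, even when used together. Our main result (Theorem 1) gives sparse binary diagrams on which the exact answer is almost a point, while every sequence of transformations returns almost $[0,1]$. The sequence may have any length and may be chosen with knowledge of the evidence. We then give two simpler examples, and upper bounds which show when a good order does exist.

## 2 Inference with Sets of Probabilities

A *diagram* is an acyclic directed graph of finite-valued nodes. For each node $X$ and configuration $\pi$ of its parents $\Pi_X$, it has a nonempty set $K(X|\pi)$ of distributions, called a *row*. The *family* of $X$ is $\{X\}\cup\Pi_X$. A joint distribution is *admitted* if it is obtained by choosing one member of each row independently and multiplying. In an *interval influence diagram* every row has the form $\{p: p(x)\ge b(x)\ \forall x\}$, and its *range* is $1-\sum_x b(x)$.

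**Definition 1 (Width)** *The width of a row $K$ is the supremum of $\ln(p(x)/p'(x))$ over $p,p'\in K$ and states $x$, with $0/0=1$. We write*

$$B(t)=\{p : p(x)\le e^t p(x')\ \text{for all } x,x'\}.$$

For a binary node, $B(t)$ is the row with both lower bounds equal to $1/(1+e^t)$. It has width $t$ and range $\tanh(t/2)$. For a node with $q$ states, the values of $p(x)$ over $B(t)$ fill an interval whose endpoints have ratio

$$\frac{1+(q-1)e^{t}}{1+(q-1)e^{-t}}\ \ge\ e^t. \tag{1}$$

A *query* consists of a node $Q$ and a set $E$ of evidence nodes. All other nodes are *hidden*. The *exact answer* at $e$ is the set of posteriors $P(Q|e)$ of admitted $P$ with $P(e)>0$. If there are $n$ nodes and all rows have width at most $\varepsilon$, then any two admitted distributions agree within a factor $e^{n\varepsilon}$. The exact answer therefore has width at most $2n\varepsilon$.

We use the standard graphical operations [11].

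**Transformation 1 (Arc Reversal)** *Let $Y\to X$ be the only directed path from $Y$ to $X$, and let $C=(\Pi_X\cup\Pi_Y)\setminus\{Y\}$. Give $X$ the parents $C$, and $Y$ the parents $C\cup\{X\}$. For each configuration $c$, and all choices of $p(y)$ and $p(x|y)$ from the old rows selected by $c$, the new rows $K(X|c)$ and $K(Y|x,c)$ must contain, respectively,*

$$p(x)=\sum_y p(x|y)p(y)\qquad\text{and, if } p(x)>0,\qquad p(y|x)=\frac{p(x|y)p(y)}{p(x)}. \tag{2}$$

**Transformation 2 (Deletion)** *Delete a hidden node that has no children.*

Node removal is a reversal followed by a deletion. Any way of choosing the new rows that meets requirement (2) is a *sound rule*. The rule of [5] is sound, however its undefined quotients are filled in consistently with (2). The *tightest rule* stores only the required distributions, or a single arbitrary one if none is required. On binary interval diagrams with positive lower bounds it coincides with the rule of [5], since the required sets are intervals and the bounds of [5] are sharp.

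Under any sound rule, the marginal of an admitted distribution is admitted by every later diagram.

**Definition 2 (Schedule)** *A schedule is a finite sequence of transformations ending in a diagram on $E\cup\{Q\}$ in which $Q$ has no children. Its answer at $e$ is the row of $Q$ selected by $e$.*

We follow a schedule with a running topological order, which changes by three kinds of *step*:

- a *swap* interchanges two consecutive nodes not joined by an arc;
- a *reversal* reverses an arc between consecutive nodes and interchanges them;
- a *deletion* deletes the last node.

Every schedule can be written in this way. Indeed, any two topological orders are connected by swaps, the ends of a reversible arc can be made consecutive, and a childless node can be put last. We may start from any topological order, and we finish with $Q$ last. Time is counted in steps.

**Lemma 1 (Separation)** *Suppose that at some time $Y$ precedes $X$. Let $S$ be a set of nodes preceding $X$ that contains the current parents of $X$ but not $Y$. Then $S$ d-separates $X$ from $Y$ in the original graph.*

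**Proof:** Any distribution that factorizes over the original graph has a marginal that factorizes over the current graph. It therefore makes $X$ and $Y$ independent given $S$. An independence shared by all distributions that factorize over a graph is a d-separation in that graph [6]. $\square$

## 3 Linear Diagrams

We now describe diagrams on which a lower bound for the degradation can be tracked with one number per node.

**Definition 3 (Linear Diagram)** *In a linear diagram all nodes take values in a finite field $\mathbb F_q$. There are $N$ nodes called coins, whose parents (if any) are coins and whose rows all contain $B(\varepsilon)$. Every other node is a deterministic linear function of its parents. Each node thus defines a linear form in the coins, and we require that the forms of $E\cup\{Q\}$ be a basis.*

The span of a set of nodes means the span of their forms. A configuration of some nodes is *possible* if it results from an assignment to the coins.

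A node is *free* if it is outside the span of the nodes that precede it. There are always $N$ free nodes, and we say that the $i$th has *rank* $i$. Let $V_i$ be the span of the first $i$ free nodes. A step that interchanges the free nodes of ranks $i$ and $i+1$ is a *crossing at level $i$*. We start with the coins first.

**Lemma 2 (Weights)** *Along any schedule we can assign weights $w_1,\dots,w_N\ge1$ to the free nodes, in order of rank and initially all 1, so that the following hold under every sound rule.*

1. *At each possible parent configuration, the row of the free node of rank $i$ contains $B(\varepsilon w_i)$.*
2. *Every other node is in the span of its parents. At each possible parent configuration, its row contains the point mass on the corresponding value.*
3. *Only crossings change the weights or the spaces $V_i$. A crossing at level $i$ changes no space except $V_i$. It replaces $(w_i,w_{i+1})=(a,b)$ by $(b,a)$ if it is a swap, and by $(b,a+b)$ if it is a reversal.*

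**Proof:** The claims hold initially. A deleted node is not free, because $E\cup\{Q\}$ precedes it. A swap changes no row, and by claim 2 it does not change which nodes are free. In a swap each node keeps its weight.

Consider a reversal of $Y\to X$ and a possible configuration $c$ of $C$. All nodes of $C$ precede $Y$. There are four cases.

(a) *$Y$ is not free.* Then $Y\in\operatorname{span}C$. Choose its point mass in (2). The new row of $X$ contains the old row at that value of $Y$, and the posterior of $Y$ is the same point mass. The status and weight of $X$ are unchanged.

(b) *$Y$ is free and $X\in\operatorname{span}C$.* Every $(y,c)$ is possible, and we can choose the same point mass for $X$ at every $y$. Both nodes keep the required distributions.

(c) *$Y$ is free, $X$ is not, and $X\notin\operatorname{span}C$.* Then $X$ is a nonzero multiple of $Y$ plus a form in $\operatorname{span}C$. Given $c$, the two nodes determine each other. So $X$ becomes free and takes over the rank and weight of $Y$, and the posterior of $Y$ is a point mass. No $V_i$ changes.

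(d) *Both are free,* with weights $a$ for $Y$ and $b$ for $X$. Every $(x,y,c)$ is possible. Choosing the same member of $B(\varepsilon b)$ for all $y$ shows that $X$ keeps weight $b$. Now fix $x$. Any member of $B(\varepsilon(a+b))$ is proportional to $e^{f(y)}$ with $0\le f\le\varepsilon(a+b)$. Choose $p(y)\propto e^{af(y)/(a+b)}$, which is in $B(\varepsilon a)$. By (1), we can choose members of $B(\varepsilon b)$, one for each $y$, so that $p(x|y)$ is proportional in $y$ to $e^{bf(y)/(a+b)}$. The posterior is then proportional to $e^f$, so $Y$ receives weight $a+b$. $\square$

Many reversals at a single high level force a large weight.

**Lemma 3 (Growth)** *Let $2\le j<N$. Suppose that in some period there are $s$ crossings at level $j$, and that all crossings at levels $j-1$ and $j$ are reversals. Then at the end of the period $w_i\ge 2^{s/(N-j+1)}$ for some $i\ge j$.*

**Proof:** Let $\Phi=w_j\prod_{i>j}w_i^2$, which is always at least 1. A reversal at level $j$ multiplies $\Phi$ by

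$$\frac ba\left(\frac{a+b}{b}\right)^2=\frac{(a+b)^2}{ab}\ge4.$$

A reversal at level $j-1$ increases $w_j$. Crossings above level $j$ do not decrease $\Phi$, and those below level $j-1$ do not affect it. So finally $\Phi\ge4^s$, and $\Phi$ is a product of $2(N-j)+1$ weights of rank at least $j$. $\square$

## 4 Degradation in Binary Diagrams

**Theorem 1 (Degradation)** *For infinitely many $n$ there is a number $T=\Theta((n/\log^2n)^{1/5})$ with the following property. For every $\varepsilon>0$ there are an interval influence diagram and a query such that:*

1. *there are $n$ binary nodes, each with at most three parents;*
2. *each root has the row $B(\varepsilon)$, and all other nodes are deterministic;*
3. *at every $e$, the exact answer is contained in $B(n\varepsilon)$;*
4. *at every $e$, the answer of every schedule under every sound rule contains $B(2^T\varepsilon)$.*

For $\varepsilon=2^{-T/2}$, the exact answer has range at most $n2^{-T/2}$. Every computed interval then contains $[\delta,1-\delta]$, where $\delta=\exp(-2^{T/2})$.

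The diagram is a circuit that scrambles the coins several times. A schedule must carry the space $V_j$ from the input end of the circuit to the output end. We show that this takes many crossings, even for $j$ close to $N$, and that these crossings must be reversals.

### 4.1 Construction

We work over $\mathbb F_2$. Let $k$ be large and even, and put

$$N=k+1,\qquad h=\left\lceil3\sqrt{k\log_2k}\right\rceil,\qquad L=\lceil k/h\rceil.$$

Let $G_1,\dots,G_L$ be invertible $k\times k$ matrices, to be chosen in Lemma 5. In each defining equation below, the nodes on the right are the parents of the node on the left.

*Coins.* These are roots $H_0,H_1,\dots,H_k$, and $Q=H_0$.

*Chain.* List all pairs of coins, beginning with $\{H_1,H_2\}$. Let $Z_0$ denote $Q$. For the $t$th pair $\{H,H'\}$, create $Z_t=Z_{t-1}+H+H'$. Call the last of these nodes $Z$. Each coin is in $k$ pairs and $k$ is even, so $Z$ has the same form as $Q$.

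*Stages.* Let $X^0_i$ denote $H_i$. Stage $a$, for $1\le a\le L$, consists of nodes $P^a_{i,l}$ with $1\le i\le k$ and $0\le l\le k$, where

$$P^a_{i,0}=Z,\qquad P^a_{i,l}=\begin{cases}P^a_{i,l-1}+X^{a-1}_l+Z&\text{if }G_a(i,l)=1,\\ P^a_{i,l-1}&\text{otherwise,}\end{cases}$$

and $X^a_i$ denotes $P^a_{i,k}$. The forms $v^a_i=X^a_i+Q$ satisfy $v^a=G_av^{a-1}$.

*Evidence.* For $1\le i\le k$, create $E_i=X^L_i+Z$.

The number of nodes is $n=\Theta(k^2L)=\Theta(k^{5/2}/\sqrt{\log k})$.

Call a form *odd* or *even* according to the number of coins in it. The evidence nodes are a basis of the $k$-dimensional space of even forms, and every other node is odd. Each $e$ therefore results from exactly two assignments to the coins. These are complementary, and they disagree at every node outside $E$. The posterior odds of $Q$ are a product of $N$ odds of coins, so the exact answer is $B(N\varepsilon)$. This proves parts 1–3 of the theorem.

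### 4.2 Two Properties

Call a node *late* if it belongs to a stage or to $E$. Late nodes are descendants of $Z$.

**Lemma 4 (Connection)** *Let $X$ and $Y$ be distinct nodes outside $\operatorname{span}S$, and let $S\cup\{X,Y\}$ contain a late node. Then $S$ does not d-separate $X$ from $Y$ in the original graph.*

**Proof:** We use the criterion of [7]: d-separation is equivalent to separation in the moral graph of $S\cup\{X,Y\}$ and its ancestors. (The moral graph joins any two nodes of a common family.)

A node outside $\operatorname{span}S$ is either a coin or has a parent outside $\operatorname{span}S$. So each of $X$ and $Y$ is reached from a coin by a directed path avoiding $S$. If the two coins differ, they have a common child in the chain. That child is an ancestor of the late node, so the coins are adjacent in the moral graph. In either case $X$ and $Y$ are connected outside $S$. $\square$

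Relative to stage $a$, call the coins, the chain and the earlier stages *left*. Call the later stages and the evidence *right*.

**Lemma 5 (General Position)** *For large $k$, the matrices can be chosen so that the following holds for every stage. If $W$ is spanned by left nodes, $W'$ is spanned by right nodes, and $\dim(W+W')\le N-h$, then $\dim(W\cap W')\le h$.*

**Proof:** Choose the invertible matrices independently and uniformly. Fix a stage $a$, and sets of at most $N$ left nodes and at most $N$ right nodes, with spans $W$ and $W'$. Condition on all matrices except $G_a$. Let $W_0$ and $W_0'$ be the subspaces of even forms in $W$ and $W'$, with dimensions $d$ and $d'$.

The space $W_0$ is now fixed. Each right node is a fixed combination of $Q$ and $v^a_1,\dots,v^a_k$, and $v^a$ is a uniformly random basis of the even forms. Thus $d'$ is fixed, and $W_0'$ is a uniformly random $d'$-dimensional space of even forms.

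If the assertion fails for these sets, then $\dim(W_0\cap W'_0)\ge h$ and $\dim(W_0+W_0')\le k-h+1$. Hence $W_0\cap W_0'$ has dimension at least

$$r=\max(h,\ h-1+d+d'-k).$$

The space $W_0$ has at most $4\cdot2^{r(d-r)}$ subspaces of dimension $r$. Each lies in $W_0'$ with probability at most $2^{-r(k-d')}$. The failure probability is therefore at most

$$4\cdot2^{-r(k-d-d'+r)}\le4\cdot2^{-h(h-1)}.$$

Since $n+1\le k^3$, there are at most $Lk^{6N}$ choices of the stage and the two sets. As $h^2\ge9k\log_2k$, the total failure probability tends to zero. $\square$

### 4.3 Proof of Theorem 1

It remains to prove part 4. Fix a schedule and put $j=N-2h$. The first $j$ free nodes are coins at the start and evidence nodes at the end. Let $t_0$ be the last time at which none of them is late. Let $t_1$ be the first later time at which all of them are evidence nodes. Let $s$ be the number of crossings at level $j$ between $t_0$ and $t_1$.

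*Step 1: in this period, all crossings at levels $j-1$ and $j$ are reversals.* Let $Y,X$ be the crossing pair, and $S$ the set of nodes preceding both. Both nodes are outside $\operatorname{span}S$. The set $S\cup\{X,Y\}$ contains the first $j$ free nodes just after the crossing, so it contains a late node. By Lemmas 1 and 4, there must be an arc between $Y$ and $X$.

*Step 2: $s\ge j/3-h$.* Divide the period into $R\le s/h+1$ consecutive stretches, each with at most $h$ crossings at level $j$. Let $F_0,\dots,F_R$ be the sets of the first $j$ free nodes at their endpoints. A crossing at level $j$ preserves the hyperplane $V_{j-1}$ of $V_j$, and no other step changes $V_j$. Thus

$$\dim\operatorname{span}(F_i\cup F_{i+1})\le j+h=N-h. \tag{3}$$

The stages are disjoint. By averaging, there is a stage such that the numbers $\mu_i$ of its nodes in $F_i$ satisfy

$$\sum_{i<R}\mu_i\le Rj/L\le Rh.$$

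Let $\rho_i$ be the number of right nodes in $F_i$, relative to this stage. Then $\rho_0=0$ and $\rho_R=j$.

The left nodes of $F_i$ span a space of dimension $j-\mu_i-\rho_i$. The right nodes of $F_{i+1}$ span one of dimension $\rho_{i+1}$. By (3) and Lemma 5, these dimensions add up to at most $j+2h$. Therefore

$$\rho_{i+1}-\rho_i\le2h+\mu_i.$$

Summing gives $j\le3hR\le3s+3h$.

*Step 3: some heavy node has an odd node in its family.* Consider time $t_1-1$. By Steps 1 and 2 and Lemma 3, a free node $X$ of rank at least $j$ has weight at least $2^T$, where

$$T=\frac{j/3-h-1}{2h+1}=\Theta\left(\sqrt{k/\log k}\right)=\Theta\left((n/\log^2n)^{1/5}\right).$$

At this time one of the first $j$ free nodes, say $Y$, is odd. Suppose that $X$ and all its parents were evidence nodes. Then $Y$ would precede $X$ and lie outside $\operatorname{span}\Pi_X$. The node $X$ would be late and, being free, would also lie outside $\operatorname{span}\Pi_X$. Lemmas 1 and 4 with $S=\Pi_X$ would then contradict each other.

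*Step 4: the weight reaches the answer.* Fix $e$, and stay at time $t_1-1$. Exactly two possible configurations of the remaining nodes extend $e$. They disagree at $Q$, and by Step 3 they disagree on the family of $X$.

We choose members of the rows at possible parent configurations, using Lemma 2. Take the point mass for each node that is not free, and the uniform distribution for each free node other than $X$. At $X$, the two configurations use either different rows, or different states in the same row. In both cases, for any $|t|\le2^T\varepsilon$, we can give them the factors $e^t/(1+e^t)$ and $1/(1+e^t)$. Make all remaining choices arbitrarily.

The resulting admitted distribution is supported on possible configurations, by induction along the order. Its posterior odds for $Q$ at $e$ are therefore $e^t$. Its marginal is admitted by the final diagram, so this posterior belongs to the answer. $\square$

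The zeros in the deterministic tables are not the cause of the loss.

**Corollary 1 (Positive Tables)** *For each diagram of Theorem 1 there is an $\eta>0$ with the following property. If every deterministic node is changed to err with probability exactly $\eta$, then the exact answers have width at most $2n\varepsilon$, and the answers of every schedule under every sound rule contain $B(2^{T-1}\varepsilon)$.*

**Proof:** The first claim was shown in Section 2. For the second it suffices to treat the tightest rule, whose rows are intervals of positive distributions and are monotone in the input rows.

Suppose that a graph occurs twice in a schedule. A positive joint distribution determines its conditionals, so each row at the second occurrence contains the corresponding row at the first. Omitting the transformations in between can therefore only shrink the answer. This leaves finitely many schedules to consider.

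Fix one, and let $\eta\to0$. By induction, each distribution that Lemma 2 places in a row is a limit of members of that row. Indeed, the denominators used in its proof have positive limits, and rows at impossible configurations enter with probabilities tending to zero. The joint distributions of Step 4 are thus limits of admitted ones. So both endpoints of $B(2^T\varepsilon)$ are limits of members of the answer. The answer is an interval, and hence contains $B(2^{T-1}\varepsilon)$ for small $\eta$. $\square$

## 5 Examples

If the numbers of states and parents may grow, the exponent becomes linear in $n$. The example is a Reed–Solomon code.

**Theorem 2 (Many States)** *For every odd $n\ge3$ and every $\varepsilon>0$ there is an interval influence diagram, with $n$ nodes of at most $2n$ states and rows of width at most $2n\varepsilon$, in which for some query every schedule under every sound rule gives answers of width at least $2^{(n-1)/2}\varepsilon$.*

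**Proof:** Write $n=2N-1$ and take a prime $q$ with $n\le q\le2n$. The nodes are the values at $n$ distinct points of a polynomial over $\mathbb F_q$ of degree less than $N$. Any $N$ of these forms are independent. The first $N$ nodes are the coins, one of which is $Q$, and the rest are evidence. Every node has all earlier nodes as parents. Each row of a coin has lower bounds $e^{-\varepsilon}/q$. It contains $B(\varepsilon)$ and has width $\ln(1+q(e^\varepsilon-1))\le q\varepsilon$.

The graph stays complete, so every crossing is a reversal. The free nodes are always the first $N$ nodes. Regard the weights as carried by $N$ tokens. A token passes from one node to another only in case (c) of Lemma 2, and it must then have rank $N$.

Every token that ends on an evidence node has therefore had rank $N$ at some time. The remaining token has rank $N$ at the end, when it is on $Q$. Choose one such time for each token, using the final time for the token on $Q$. Number the tokens in this order, and let $W_i$ be the weight of token $i$ at its time.

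For $i<m$, token $m$ precedes token $i$ at the $i$th time and follows it at the $m$th. In between, a crossing adds at least $W_i$ to its weight. Thus $W_m\ge1+\sum_{i<m}W_i$, and $W_N\ge2^{N-1}$. The answer contains $B(2^{N-1}\varepsilon)$, and (1) gives its width. $\square$

When only lower bounds are stored, a tree with three states per node is enough. Let $0<\varepsilon<1$, and let $Q$ be a root with states $\{1,2,3\}$ and lower bounds $(1-\varepsilon)/3$. Give it $3m$ evidence children with the same states and the exact table

$$p(x|y)=\begin{cases}1/5&x=y,\\2/5&x\ne y.\end{cases}$$

Let $e$ contain each state $m$ times. The likelihoods cancel, so the exact answer is the prior row, of range $\varepsilon$.

**Theorem 3 (Three States)** *In this diagram, under any sound rule that stores only lower bounds, the answer at $e$ of every schedule has range at least*

$$\frac{2^m\varepsilon}{1-\varepsilon+2^m\varepsilon}.$$

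**Proof:** Let $p$ be the joint distribution with uniform prior. It is positive and always admitted, so every row contains the corresponding conditional of $p$. Let $c$ be a configuration of the $|c|$ nodes preceding $Q$. These nodes are all parents of $Q$, because $p(y|c)$ depends on each of them. Hence $Q$ moves only by reversals. We show that its lower bounds always satisfy

$$b(y|c)\le\beta(y|c)\stackrel{\rm def}{=}\frac{(1-\varepsilon)\,p(y,c)}{(1-\varepsilon)\,p(c)+\varepsilon(2/5)^{|c|}}.$$

This holds initially. When it holds, the row contains $\beta(\cdot|c)$ completed by placing the missing mass on any one state.

Suppose $Q\to X$ is reversed. Given $x$ and $y$, place the missing mass on a state outside $\{x,y\}$, where the likelihood is $2/5$. The posterior probability of $y$ is then exactly $\beta(y|x,c)$.

Suppose $X\to Q$ is reversed. The new bound is at most $\sum_xp(x|c)\beta(y|x,c)$. Since $p(x|c)\le2/5$, we have $\beta(y|x,c)/p(y|x,c)\le\beta(y|c)/p(y|c)$. The sum is therefore at most $\beta(y|c)$.

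At the end $c=e$ and $p(e)=2^{-m}(2/5)^{3m}$, which gives the stated range. $\square$

For instance, with $\varepsilon=.01$ and thirty observations, the exact range is $.01$ and every computed range exceeds $.91$.

## 6 Computational Characteristics

We now ask what a good schedule can guarantee. Define the *depth* $d$ of a query as the least number of levels in a rooted forest on the hidden nodes such that the hidden members of each family lie on one path from a root. This is the treedepth of the hidden part of the moral graph.

**Theorem 4 (Attainable Width)** *Let a diagram have $n$ nodes and rows of width at most $\varepsilon$, and let the query have depth $d$. Under the tightest rule, some schedule gives answers of width at most*

$$\min\{4\cdot3^n,\ (2n)^{d+1}\}\,\varepsilon.$$

**Proof:** The members of a row of finite width have a common support. Let $\omega(X)$ be the largest width of a row of $X$. Let $\theta(X)$ be the supremum of

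$$\ln\frac{p(x)\,p'(x')}{p(x')\,p'(x)}$$

over $p,p'$ in one row of $X$ and $x,x'$ in their support. This is the diameter in Hilbert's projective metric, whose invariance under Bayes' rule underlies density ratio classes [12]. We have $\omega\le\theta\le2\omega$. By (2), reversing $Y\to X$ gives new values

$$\omega'(X)\le\omega(X)+\theta(Y),\qquad\theta'(Y)\le\theta(Y)+2\omega(X).$$

To *eliminate* $Y$, reverse its arcs to its children $X_1,X_2,\dots$ in topological order, and then delete it. The order of the other nodes remains topological, and

$$\omega'(X_i)\le\omega(X_i)+2\omega(Y)+2\sum_{l<i}\omega(X_l). \tag{4}$$

After eliminating all hidden nodes, reverse the arcs out of $Q$ in the same way. The answer then has width at most twice the sum of the values $\omega(X)$ before this last phase.

For the first bound, eliminate the hidden nodes from last to first. At its turn, each still has its original rows and has children only in $E\cup\{Q\}$. List that set in topological order as $A_1,\dots,A_m$, and put $\Psi=\varepsilon+\sum_i2^{-i}\omega(A_i)$. Initially $\Psi\le2\varepsilon$, and by (4) each elimination at most triples it. The final width is at most $2^{m+1}\cdot3^{n-m}\cdot2\varepsilon\le4\cdot3^n\varepsilon$.

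For the second bound, eliminate one level of the forest at a time, deepest first. When $Y$ is eliminated, the other hidden members of the families containing it are its ancestors in the forest. The new families contain no hidden nodes besides these. So the forest remains valid, and no node is affected by two eliminations at the same level. By (4), each level multiplies the largest width by at most $2n$, and so does the last phase. $\square$

Theorems 2 and 4 show that, under the tightest rule and over all diagrams with $n$ nodes, the worst-case amplification of the best schedule is $2^{\Theta(n)}$.

If the moral graph has bounded treewidth, then $d=O(\log n)$ [1], and the amplification is at most $n^{O(\log n)}$. This applies in particular to the rule of [5] on binary diagrams with positive lower bounds. Unbounded treewidth is therefore necessary in Theorem 1. Theorem 3 shows that the rule of [5] loses this guarantee as soon as nodes have three states.

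## 7 Conclusions

The stepwise optimality of interval removal and reversal does not extend, even approximately, to queries. On sparse binary diagrams, every schedule can turn an almost exact answer into an almost vacuous one. Richer rows cannot prevent this, because the loss comes from treating the rows as independent after each reversal.

The lower bounds apply to schedules that keep a diagram for all values of the evidence and use the standard parent sets. They do not cover methods that prune arcs or instantiate evidence, and some restriction of this kind is necessary. If one fixes $e$ and bounds the numerator and denominator of the posterior separately, using lower and upper table entries, the bounds are within a factor $e^{2n\varepsilon}$ of every admitted posterior. The degradation is thus a cost of maintaining the transformed diagram. For binary nodes with boundedly many parents, it remains open where the worst case lies between $2^{n^{1/5-o(1)}}$ and $2^{O(n)}$.
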